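# Decentralized Inertial Best-Response without Strict Equilibria in Random Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents repeatedly play a finite game and learn about one another over unreliable links. Each agent best-responds with inertia to its estimates, and keeps its action when that action is already optimal. Existing guarantees that fading-memory fictitious play of this kind settles on a pure Nash equilibrium exclude ties at equilibrium. We remove this restriction for all weighted potential games. The protocol must recover the empirical frequencies exactly during static play, with probability bounded away from zero, and track them until play changes. The number of action changes then has a geometric tail whose constants do not depend on the payoffs, although the expected convergence time can be infinite. Convergence extends to a larger class that also contains the weakly acyclic games with unique best responses. We further characterize the games in which lasting approximate prediction of static actions guarantees convergence, and show that lasting exact prediction suffices in every weakly acyclic game. When link and acknowledgement success probabilities are bounded below, a voluntary communication protocol reaches equilibrium in every weighted potential game, with a payoff-independent bound on the expected number of attempts.

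## I. Introduction

Payoff ties are common in multi-agent systems. Two servers may have the same load, two routes the same delay, and two channels the same number of users. The equilibria of such games often leave some agent indifferent. For instance, three users sharing two identical resources have six pure Nash equilibria (NE), and none is strict.

Ties are difficult for learning algorithms because an indifferent agent is guided by the smallest errors in its beliefs. In fictitious play (FP) with fading memory, an abandoned action retains a positive weight forever. Products of these weights decide the ties, and they can make an agent leave an equilibrium long after reaching it. Communication failures add further errors.

Aydın and Eksin [1] introduced a general framework for decentralized fictitious play (DFP) with inertia in random networks. Their main theorem asserts almost sure convergence to a pure NE in weakly acyclic games whose pure NE are all strict, provided agents can predict static actions. We study their framework without strictness. Throughout, an agent whose action is optimal keeps it, and a successful prediction must last while play stays static. Some persistence requirement is needed even when equilibria are strict (Remark 1).

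Our main result concerns protocols that recover the empirical frequencies exactly under static play, which include FP with full observation. We prove almost sure convergence to a pure NE in every weighted potential game, from every initial condition (Theorem 1). The number of action changes has a geometric tail, uniformly over payoffs. The convergence statement covers a wider class of games, in which certain sets of profiles called potential blocks take the place of strict equilibria. The usual proof, which bounds the probability of absorption in a fixed time window, cannot give this result, because the mean convergence time may be infinite (Example 4). We bound the number of random choices needed for absorption instead.

Two simpler results accompany it (Theorem 2). We give a necessary and sufficient condition on the game for convergence under all protocols that predict static actions approximately. We also show that exact prediction gives convergence in all weakly acyclic games. Section IV constructs voluntary protocols that meet our conditions when success probabilities are bounded below (Theorem 3). Section V shows that the main result fails for ordinal potential games, and also fails if receivers merely retain the last frequency they heard.

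### A. Related Literature

The closest results are those of [1], of Swenson, Eksin, Kar and Ribeiro [2] on distributed inertial best response, and of Marden, Arslan and Shamma [3] on joint strategy FP. All three exclude ties at equilibrium. The rule of keeping an optimal action appears in [3].

The method of following a best-response path with positive probability is due to Young [4], [5], and our Theorem 2 adapts it. That method can accommodate ties when memory is finite [5], when agents use a payoff tolerance [6], or when they react to the current profile [7]. Recent work shows that inertial best response succeeds in a large share of generic games that have a pure NE [8]. These results do not treat exact best responses to fading frequencies at non-strict equilibria.

For classical FP in identical-interest games, Monderer and Shapley [9] allow ties and prove that frequencies approach the set of mixed equilibria. This does not imply that actions settle. Convergence to pure equilibria is known for alternating FP in nondegenerate two-player ordinal potential games [10]. It is also known in continuous time for almost every potential game and initial condition [11]. Recent work shows that FP can fail to converge to a point in zero-sum games [12]. To our knowledge, Theorem 1 is new even with full observation.

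The traps and blocks defined below are related to sets closed under rational behavior [13] and to refined best replies [14]. Describing vanishing probabilities by infinitesimals is familiar from equilibrium refinements [15]. Our protocol combines the voluntary, acknowledged transmissions of [1] with the extrapolation used in model-based networked control [16].

## II. Inertial Learning in Random Networks

### A. Notation

The symbol $\|\cdot\|$ denotes the maximum norm, and $\Delta(B)$ is the set of distributions on a finite set $B$. Actions are identified with unit vectors. Functions of action profiles are extended multilinearly to mixed profiles.

### B. The Game

The game $\Gamma$ has $N$ agents. Agent $i$ has a set $\mathcal A_i$ of at most $K$ actions and a utility $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. For $\sigma\in\prod_{j\ne i}\Delta(\mathcal A_j)$, let $\mathrm{BR}_i(\sigma)$ be the set of actions maximizing $u_i(\cdot,\sigma)$. A profile $a$ is a *pure NE* if $a_i\in\mathrm{BR}_i(a_{-i})$ for all $i$. It is *strict* if all these sets are singletons.

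In each step of a *best-response path*, one agent that is not best-responding moves to a best response. The game is *weakly acyclic* if such a path leads from every profile to a pure NE. It is a *weighted potential game* if there are $P:\mathcal A\to\mathbb R$ and weights $w_i>0$ such that

$$u_i(b,a_{-i})-u_i(c,a_{-i})=w_i\,[P(b,a_{-i})-P(c,a_{-i})]\tag{1}$$

for all $i$, $b$, $c$ and $a_{-i}$.

### C. Fictitious Play with Inertia

Fix $\rho,\epsilon\in(0,1)$ and put $\lambda=1-\rho$. The initial actions and frequencies are arbitrary, and the frequencies evolve as

$$f_j(t)=\lambda f_j(t-1)+\rho\,a_j(t).\tag{2}$$

Agent $i$ holds estimates $f^i(t)=(f^i_j(t))_{j\neq i}$, where $f^i_j(t)\in\Delta(\mathcal A_j)$. Its *response set* at action $c$ and belief $\sigma$ is

$$R_i(c,\sigma)=\begin{cases}\{c\}&\text{if }c\in\mathrm{BR}_i(\sigma),\\ \mathrm{BR}_i(\sigma)&\text{otherwise.}\end{cases}$$

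Let $\mathcal H(t)$ be the $\sigma$-algebra of the history through round $t$. Given $\mathcal H(t)$, the agents act independently:

$$a_i(t+1)=\begin{cases}a_i(t)&\text{with probability }\epsilon,\\ \text{a uniform draw from }R_i(a_i(t),f^i(t))&\text{with probability }1-\epsilon.\end{cases}\tag{3}$$

Play *converges* if $a(t)$ is eventually constant. We write $J(t)$ for the number of rounds $s\ge t$ with $a(s+1)\neq a(s)$, and set $J=J(0)$.

### D. Decentralized Estimates

A protocol produces the estimates from messages sent over the network. The analysis uses only the following feature of a protocol.

**Definition 1.** A protocol *secures* a property, with constants $T\ge1$ and $q>0$, if there are events $I(t)\in\mathcal H(t)$ such that for all $t\ge0$:

- (i) the property holds in round $t$ on $I(t)$;
- (ii) $I(t)\cap\{a(t+1)=a(t)\}\subseteq I(t+1)$;
- (iii) $\mathbb P\big(a(t)=\dots=a(t+T),\ I(t+T)\mid\mathcal H(t)\big)\ge q$.

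**Condition 1 (Approximate prediction).** For each $\xi>0$, the protocol secures $\|f^i_j(t)-a_j(t)\|\le\xi$ for all $i\ne j$. The constants may depend on $\xi$.

**Condition 2 (Frequency recovery).** The protocol secures $f^i_j(t)=f_j(t)$ for all $i\neq j$.

**Condition 3 (Action recovery).** The protocol secures $f^i_j(t)=a_j(t)$ for all $i\neq j$.

By inertia and (ii), the constants $(T,q)$ can be replaced by $(T+k,q\epsilon^{Nk})$ for any $k$. Each static round multiplies $f(t)-a(t)$ by $\lambda$. Hence Conditions 2 and 3 each imply Condition 1. FP with full observation satisfies Condition 2.

**Remark 1.** The prediction condition of [1] has no counterpart of (ii), and it does not ensure absorption. Let two agents with actions $\{1,2\}$ earn one if their actions differ and zero otherwise. Let links fail independently with probability $1/2$. Suppose an estimate is correct after a success and is reset to action 1 after a failure. Static actions are then predicted exactly with probability $1/2$, and both pure NE are strict. However, the agent playing 1 wants to move after every failure of its incoming link, so play never settles at an equilibrium.

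## III. DFP Convergence in Games with Ties

Beliefs close to one pure profile can produce several response sets. Let $\mathcal R_i(a)$ be the collection of sets $S$ such that every neighborhood of $a_{-i}$ contains a belief $\sigma$ with $R_i(a_i,\sigma)=S$.

**Definition 2 (Trap).** A nonempty set $X\subseteq\mathcal A$ is a *trap* if, for each $a\in X$, there are sets $S_i\in\mathcal R_i(a)$ such that $S_i\ne\{a_i\}$ for at least one $i$, and $\prod_i(S_i\cup\{a_i\})\subseteq X$.

Thus arbitrarily small belief errors can keep play moving inside a trap. A trap has at least two elements.

**Definition 3 (Potential block).** Let $Z\subseteq\mathcal A$ be nonempty, and put $Z_i=\{a_i:a\in Z\}$. The set $Z$ is a *potential block* if:

- (i) $(b,a_{-i})\in Z$ whenever $a\in Z$ and $b\in\mathrm{BR}_i(a_{-i})$;
- (ii) for some $P$ and $w_i>0$, equation (1) holds for all $i$, all $b,c\in Z_i$ and all $a_{-i}\in\prod_{j\neq i}\mathcal A_j$.

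A strict NE is a potential block with one element. In a weighted potential game, $\mathcal A$ itself is a potential block.

### A. Convergence to a Pure Nash Equilibrium

We first show that play either reaches equilibrium or ends in a trap (Lemma 2). We then show that each visit to a potential block gives a fixed chance of absorption (Lemmas 3 and 4). The following fact is proved in Appendix A.

**Lemma 1.** There is $\xi>0$ such that, for all $i$ and $a$, the bound $\|\sigma-a_{-i}\|\le\xi$ implies $\mathrm{BR}_i(\sigma)\subseteq\mathrm{BR}_i(a_{-i})$ and $R_i(a_i,\sigma)\in\mathcal R_i(a)$.

We use the conditional Borel–Cantelli lemma [17] in the following form, obtained by applying it along residue classes modulo $T$. Suppose $A(t)\in\mathcal H(t)$, $B(t)\in\mathcal H(t+T)$, and $\mathbb P(B(t)\mid\mathcal H(t))\ge c>0$ on $A(t)$. Then, almost surely, $B(t)$ occurs infinitely often if $A(t)$ does.

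**Lemma 2 (recurrent profiles).** Suppose Condition 1 holds, and let $X$ be the set of profiles played infinitely often. Almost surely, either play converges to a pure NE or $X$ is a trap. Under Condition 3, the sets in Definition 2 can be taken to be $S_i=R_i(a_i,a_{-i})$.

*Proof.* Take the events $I(t)$ for the $\xi$ of Lemma 1, or those of Condition 3 if it holds. By conditional Borel–Cantelli, two statements hold almost surely. First, each $a\in X$ is played infinitely often in rounds where $I(t)$ holds. Second, if $a$ is played infinitely often with response sets $(S_i)_i$, then $\prod_i(S_i\cup\{a_i\})\subseteq X$.

Suppose $X=\{a\}$. The second statement shows that the response sets are eventually $\{a_i\}$. The first statement and Lemma 1 then give $a_i\in\mathrm{BR}_i(a_{-i})$ for every $i$.

Suppose $|X|\ge2$ and $a\in X$. Every stay at $a$ ends. By Definition 1(ii), infinitely many stays have a last round in which $I(t)$ holds. In such a round the response sets belong to $\mathcal R_i(a)$, and at least one differs from $\{a_i\}$. Under Condition 3 they equal $R_i(a_i,a_{-i})$. Some such tuple occurs infinitely often, and the second statement applies to it. ∎

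The central step is deterministic. Fix $N,K,\rho$ and $T$. A *state* $(P,C,a,f)$ consists of a function $P:\mathcal A\to\mathbb R$, a product set $C=\prod_iC_i\subseteq\mathcal A$, a profile $a\in C$, and frequencies $f\in\prod_i\Delta(\mathcal A_i)$. Agent $i$ is *discontent* if $a_i$ does not maximize $P(\cdot,f_{-i})$ over $C_i$. There are three operations on states.

- A *hold* replaces $f$ by $\lambda f+\rho a$.
- A *wait* applies the least number of holds, possibly zero, after which some agent is discontent. If there is no such number, the state is *terminal*.
- A *switch* moves one discontent agent $i$ to a maximizer of $P(\cdot,f_{-i})$ over $C_i$, and then applies $T+1$ holds.

A wait can be arbitrarily long. It counts as one operation because no agent wants to move during it.

Let $\mathcal W_0$ be the set of terminal states. A state belongs to $\mathcal W_{n+1}$ if it belongs to $\mathcal W_n$, if a hold or a wait takes it into $\mathcal W_n$, or if all switches of some discontent agent take it into $\mathcal W_n$.

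**Lemma 3 (bounded number of operations).** There is $L=L(N,K,\rho,T)$ such that every state belongs to $\mathcal W_L$.

The proof is in Appendix C. It uses compactness and gives no explicit value of $L$.

**Lemma 4 (positive probability of absorption).** Suppose Condition 2 holds with constants $(T,q)$, and let $Z$ be a potential block. There are $L$ and $\gamma>0$ such that, for all $t$,

$$\mathbb P(J(t)\le L\mid\mathcal H(t))\ge\gamma\quad\text{on }\{a(t)\in Z\}.$$

If $Z=\mathcal A$, then $L$ and $\gamma$ depend only on $N,K,\rho,\epsilon,T$ and $q$.

*Proof.* Put $\xi=1$ if $Z=\mathcal A$, and otherwise take $\xi$ from Lemma 1. Enlarge $T$ if necessary so that $\lambda^T\le\xi$. Call round $t$ *good* if $I(t)$ holds, $a(t)\in Z$ and $\|f(t)-a(t)\|\le\xi$. Let $x(t)=(P,\prod_iZ_i,a(t),f(t))$, with $P$ from Definition 3.

In a good round, every best response of agent $i$ to $f^i(t)=f_{-i}(t)$ lies in $Z_i$, and a unilateral move to it keeps the profile in $Z$. By (1), these best responses are exactly the maximizers of $P(\cdot,f_{-i}(t))$ over $Z_i$. In particular, only discontent agents can move. A static round following a good round is also good. Starting from a good round, we therefore have the following.

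- If the state is terminal, no action ever changes again.
- Otherwise a wait is carried out with probability one, and its length is $\mathcal H(t)$-measurable.
- A hold is carried out with probability at least $\epsilon^N$.
- Some switch of a specified discontent agent is carried out, and ends in a good round, with probability at least $(1-\epsilon)\epsilon^{N-1}q$.

Put $\pi=(1-\epsilon)\epsilon^Nq$. Membership in $\mathcal W_n$ is measurable, since it is determined by countably many polynomial inequalities. Induction on $n$ gives $\mathbb P(J(t)\le n\mid\mathcal H(t))\ge\pi^n$ whenever $t$ is good and $x(t)\in\mathcal W_n$.

From any round with $a(t)\in Z$, a good round is reached without an action change with probability at least $q$. Lemma 3 now gives the claim with $\gamma=q\pi^L$. ∎

**Theorem 1.** Let play follow (2)–(3) under a protocol satisfying Condition 2 with constants $(T,q)$.

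(a) If every trap of $\Gamma$ intersects a potential block, then play converges to a pure NE almost surely.

(b) In every weighted potential game, play converges to a pure NE almost surely, and

$$\mathbb P\big(J\ge k(L+1)\big)\le(1-\gamma)^k\quad(k\in\mathbb N),\qquad \mathbb EJ\le\frac{L+1}{\gamma},\tag{4}$$

where $L$ and $\gamma>0$ depend only on $N,K,\rho,\epsilon,T$ and $q$.

*Proof.* Lévy's zero–one law [17] gives $\mathbb P(J<\infty\mid\mathcal H(t))\to\mathbf 1_{\{J<\infty\}}$ almost surely. By Lemma 4, $J$ is therefore almost surely finite on the event that some potential block is visited infinitely often.

If play does not converge to a pure NE, Lemma 2 shows that its recurrent profiles form a trap. Then $J=\infty$, and by hypothesis some block is visited infinitely often. This event has probability zero, which proves (a).

For (b), take $Z=\mathcal A$. Apply Lemma 4 at the stopping time when the $k(L+1)$-th change is completed. The conditional probability of $L+1$ further changes is at most $1-\gamma$, and (4) follows. ∎

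**Remark 2.** If $\mathrm{BR}_i(a_{-i})=\{b\}$, then $\mathcal R_i(a)=\{\{b\}\}$, so a trap containing $a$ also contains $(b,a_{-i})$. Part (a) thus applies whenever a path of unique best responses leads from every profile to a potential block. Moreover, no trap contains a strict NE. Hence a weakly acyclic game with unique best responses to pure profiles has no trap at all.

### B. Convergence under Approximate and Exact Prediction

**Theorem 2.** Let play follow (3).

(a) Play converges almost surely to a pure NE, for every initial condition and every protocol satisfying Condition 1, if and only if $\Gamma$ has no trap.

(b) Under Condition 3, play converges almost surely to a pure NE in every weakly acyclic game.

*Proof.* Sufficiency in (a) follows from Lemma 2. For necessity, start in a trap $X$, and let $S_i(a)$ be the sets of Definition 2. Let agent $i$ observe $a(t)$ and adopt an estimate within $1/(t+1)$ of $a_{-i}(t)$ whose response set is $S_i(a(t))$. Condition 1 holds, with $I(t)$ the sure event when $1/(t+1)\le\xi$ and the empty event otherwise. Play stays in $X$ and changes with conditional probability at least $1-\epsilon$ in each round, so it does not converge.

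For (b), a trap with $S_i=R_i(a_i,a_{-i})$ contains no pure NE, and no best-response path leaves it. A weakly acyclic game has no such set, so Lemma 2 gives convergence. ∎

## IV. Information Exchange and Belief Update Protocols

We assume point-to-point links between all agents. Given the past and the current actions, the attempts in a round succeed independently, each with probability at least $\nu>0$. The acknowledgement of a received message arrives in the same round with conditional probability at least $\nu$.

### A. Voluntary Communication with Extrapolation

A receiver can run (2) by itself while the sender's action is unchanged. A sender therefore needs to report only its changes of action. Agent $i$ stores a copy $(\hat a^i_j,\hat f^i_j)$ of each other agent's action and frequency, with arbitrary initial values. It also keeps one flag for each receiver, initially raised.

**Algorithm 1 (DFP-VE for agent $i$ in round $t\ge1$).**

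1. Choose $a_i(t)$ by (3), and compute $f_i(t)$ by (2).
2. If $a_i(t)\neq a_i(t-1)$, raise all flags.
3. Send $(a_i(t),f_i(t))$ to each agent whose flag is raised. Lower the flag if the acknowledgement arrives.
4. If a message from $j$ arrives, overwrite the copy of $j$ and acknowledge. Otherwise replace $\hat f^i_j$ by $\lambda\hat f^i_j+\rho\hat a^i_j$.
5. Set $f^i_j(t)=\hat f^i_j$ for each $j\ne i$.

In the *limited* version, a message contains only the action, and Step 5 sets $f^i_j(t)=\hat a^i_j$.

### B. Convergence and Communication Cost

**Theorem 3.** Under the link assumptions above, the following hold.

(a) DFP-VE converges almost surely to a pure NE in every weighted potential game. Its expected total number of communication attempts is bounded by a constant depending only on $N,K,\rho,\epsilon$ and $\nu$.

(b) The limited version converges almost surely to a pure NE in every weakly acyclic game, and almost surely makes finitely many attempts.

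*Proof.* Let $I(t)$ be the event that all copies are correct at the end of round $t$. A correct copy stays correct while its sender's action is unchanged, whether or not messages arrive. This gives Definition 1(ii). It also shows that a copy is correct whenever the corresponding flag is down.

Thus $I(t+1)$ holds if no agent moves and all attempts succeed. With $T=1$ and $q=\epsilon^N\nu^{N(N-1)}$, DFP-VE satisfies Condition 2 and the limited version satisfies Condition 3. Theorems 1(b) and 2(b) give convergence.

Each flag is lowered at most $1+J$ times, and each attempt lowers its flag with conditional probability at least $\nu^2$. The number of attempts is therefore almost surely finite when $J$ is, and its expectation is at most $N(N-1)(1+\mathbb EJ)/\nu^2$. For (a), apply (4). ∎

**Remark 3.** The limited protocol of [1] also satisfies Condition 3 if its thresholds are $\eta_1=\eta_3=0<\eta_2$ and receivers put all mass on the reported action. Let $I(t)$ require that all estimates equal the current actions and that each current action has frequency above $1/2$. This event persists under static play. It follows from a long enough static stretch that ends with successful transmissions. With rule (3), that protocol therefore converges in all weakly acyclic games.

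## V. Examples

Examples 1–3 show the limits of Theorem 1. Example 4 shows that (4) has no analogue for the convergence time. Except in Example 3, agents observe all actions, so Condition 2 holds.

### A. Other Classes of Games

**Example 1 (weakly acyclic game).** Consider the following game.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 1, 0 | 0, 1 | 0, −1 |
| **2** | 0, 1 | 1, 0 | 0, −1 |
| **3** | 1, 0 | −1, 0 | 1, 1 |

Its only pure NE is $(3,3)$, which is strict. The sequence $(1,1),(1,2),(2,2),(2,1),(3,1),(3,3)$ is a best-response path, and the remaining profiles lead to $(3,3)$ in one step. So the game is weakly acyclic.

Start in $\{1,2\}^2$ with frequencies uniform on $\{1,2\}$. Column 2 always keeps a positive weight. While play remains in $\{1,2\}^2$, row 3 is thus strictly worse than row 1, and column 3 is strictly worse than column 1. Play never leaves this set. Strictness of the equilibria, as assumed in [1], therefore does not suffice when there are ties elsewhere.

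**Example 2 (ordinal potential game).** Let $a_1,a_2\in\{-1,1\}$ and $a_3\in\{0,1,2\}$. Put

$$u_1=\alpha(a_3)a_1a_2,\qquad u_2=\beta(a_3)a_1a_2,\qquad u_3=-a_3,$$

where $\alpha=(0,2,-1)$ and $\beta=(0,1,-2)$. Every unilateral deviation changes $\operatorname{sign}(\alpha(a_3))a_1a_2-3a_3$ in the same direction as the deviator's utility, so this function is an ordinal potential.

Let $a_3(0)=0$ and let $f_3(0)$ be uniform. Agent 3 never moves, and the expected values of $\alpha$ and $\beta$ are $\lambda^t/3$ and $-\lambda^t/3$. Agents 1 and 2 thus play matching pennies. If their actions became constant, one of them would eventually want to move in every round. Play converges with probability zero.

### B. Stale Frequencies

**Example 3 (congestion game).** Three agents choose resource 0 or 1, and each pays the number of other agents on its resource. This is a potential game. Let $f(0)$ have full support. Agents send their frequencies in every round over independent links with success probability in $(0,1)$, constant in time. Receivers retain the last value received, as in [1].

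Write $x_j$ for the frequency of resource 1. Agent 2 strictly prefers resource 1 when its estimates satisfy $x_3<1-x_1$. Suppose play is eventually $(1,0,0)$. Then $1-x_1(t)=c_1\lambda^t$ and $x_3(t)=c_3\lambda^t$ for large $t$, with $c_1,c_3>0$.

Almost surely, for every $n$, there are infinitely many rounds in which agent 2 has a current value from agent 3 and an $n$-round-old value from agent 1. If $c_1\lambda^{-n}>c_3$, it wants to move in all late rounds of this kind, and so it eventually moves.

The other equilibria are symmetric to this one, and the two unanimous profiles cannot be limits. Hence play converges with probability zero, whereas DFP-VE converges almost surely.

### C. Convergence Time

**Example 4 (infinite mean).** Four agents with actions $\{0,1\}$ share the utility $a_4(a_1+a_2+a_3-4)-a_1a_2a_3$. Write $x_j$ for the frequency of action 1. Take $\rho=1/2$, $\epsilon=0.1$, $a(0)=0$, and initial frequencies $(0,0,0,1/8)$.

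Agent 4 never moves, so $x_4(t)=2^{-t-3}$. While agents 1–3 have a common frequency $x$, each gains $x_4-x^2$ by playing 1 rather than 0. Suppose all three move on each of the first $2n$ occasions when they want to. This has probability $0.9^{6n}$.

Let $t_k$ be the $k$-th round in which they play 1, so that $t_1=1$. Since $x(t_k)\ge1/2$, they return to 0 at once. They eventually prefer 1 again, because $x^2$ decays faster than $x_4$. As $x(t)\ge2^{-(t-t_k+1)}$, this requires $t>2t_k+1$. Hence $t_n\ge2^{n-1}$. The mean convergence time is at least $2^{n-1}0.9^{6n}$ for every $n$, and so it is infinite.

## VI. Conclusion

We studied inertial best response by agents who keep an action that is already optimal. When the protocol secures the empirical frequencies, fading-memory FP converges to a pure NE in every weighted potential game, and the number of action changes has a payoff-independent geometric tail. Approximate prediction guarantees convergence exactly in the games without traps, and action recovery guarantees it in all weakly acyclic games. Voluntary protocols achieve both kinds of recovery when success probabilities are bounded below. Finding an explicit bound on $L$ remains open.

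## Appendix

### A. Proof of Lemma 1

Fix $i$ and $a$. By continuity, an action that is not optimal against $a_{-i}$ is not optimal against nearby beliefs. By definition, a set outside $\mathcal R_i(a)$ does not occur as a response set in some neighborhood of $a_{-i}$. There are finitely many agents, profiles, actions and sets, so one radius works for all. ∎

### B. Technical Result

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and let $\mathbb R^*=\mathbb R^{\mathbb N}/\mathcal U$. We say that a statement holds for *most* coordinates if it holds on a set in $\mathcal U$. We use two standard facts [18]. First, $\mathbb R^*$ is a real closed ordered field containing $\mathbb R$. Second, a finite Boolean combination of polynomial inequalities holds in $\mathbb R^*$ if and only if it holds for most coordinates. Below, "real" always refers to $\mathbb R$.

For $\alpha,\beta\in\mathbb R^*$, write $\alpha=O(\beta)$ if $|\alpha|\le c|\beta|$ for some real $c>0$. Write $\alpha=o(\beta)$ if this holds for every real $c>0$. Two nonzero elements have the same *magnitude* if each is $O$ of the other. Magnitudes are totally ordered. If $\alpha=O(1)$, its standard part $\operatorname{st}\alpha$ is the real number with $\alpha-\operatorname{st}\alpha=o(1)$.

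Fix a scale $\delta>0$ in $\mathbb R^*$. For a nonzero polynomial $Q(z)=\sum_eQ_ez^e$ over $\mathbb R^*$, define

$$|Q|_\delta=\max_e|Q_e|\delta^e,\qquad \operatorname{ord}Q=\min\{e:\ Q_e\delta^e\text{ is not }o(|Q|_\delta)\}.$$

The *sign* of $Q$ is the sign of $Q_{\operatorname{ord}Q}$. Write $Q\succ Q'$ if $Q-Q'$ is nonzero and has positive sign. The *rank* of $Q$ is the pair consisting of the magnitude of $|Q|_\delta$ and the integer $-\operatorname{ord}Q$. Ranks are compared lexicographically.

**Lemma 5.**

(a) We have $Q\succ0$ if and only if $Q(\theta\delta)>0$ for all sufficiently small real $\theta>0$. Thus $\succ$ is a total order compatible with addition. Sign and rank are unchanged when $\delta$ is multiplied by a positive real, or when $Q$ is multiplied by $1-cz/\delta$ with $c$ real.

(b) If $\operatorname{rank}Q<\operatorname{rank}Q'$, then $Q+Q'$ has the sign and rank of $Q'$. If $0\prec Q\preceq Q'$, then $\operatorname{rank}Q\le\operatorname{rank}Q'$.

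(c) Along a decreasing sequence of scales, the sign of a fixed polynomial is eventually constant.

(d) The nonzero elements of a finite-dimensional real subspace of $\mathbb R^*$ have finitely many magnitudes.

*Proof.* The real polynomial $\bar Q(\theta)=\sum_e\operatorname{st}(Q_e\delta^e/|Q|_\delta)\theta^e$ is nonzero. Its lowest term has degree $\operatorname{ord}Q$ and the sign of $Q$. The two changes in (a) replace $\bar Q(\theta)$ by positive multiples of $\bar Q(c\theta)$ with $c>0$ and of $(1-c\theta)\bar Q(\theta)$, respectively. They preserve the magnitude of $|Q|_\delta$. This proves (a).

For (b), divide by $|Q'|_\delta$ and take standard parts. Then $Q$ contributes either nothing or only terms of degree above $\operatorname{ord}Q'$, which proves the first claim. If the second claim failed, the first would give $Q'-Q\prec0$.

For (c), decreasing $\delta$ reduces each higher-degree term relative to each lower-degree term. So $\operatorname{ord}Q$ cannot increase, and it is eventually constant.

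For (d), elements of distinct magnitudes are linearly independent over $\mathbb R$. ∎

### C. Proof of Lemma 3

Assuming the lemma false, we construct an infinite sequence of operations over $\mathbb R^*$. We time the switches so that certain sums have no significant cancellation. We then compare the potential with a reference value, and show that the leading coefficient of the gap cannot behave as the recurring switches require.

**Step 1: bad states.** For each $k$, choose a state outside $\mathcal W_k$. The action sets, $C$ and $a$ agree for most $k$, so the sequence defines a state over $\mathbb R^*$. Call a state over $\mathbb R^*$ *bad* if, for every $n\in\mathbb N$, most of its coordinates lie outside $\mathcal W_n$. The sets $\mathcal W_n$ increase with $n$, so the state just defined is bad.

Apply operations coordinatewise. By the definition of $\mathcal W_{n+1}$, a bad state has three properties:

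- a hold leads to a bad state;
- a wait is defined and leads to a bad state;
- every discontent agent has a switch leading to a bad state.

The last property uses that an agent has finitely many switches. Holds and switches obey the same formulas as over $\mathbb R$. A wait replaces $f$ by $a+\theta(f-a)$ for some $\theta\in\mathbb R^*$ with $0<\theta\le1$, and it ends with a discontent agent.

**Step 2: weights and polynomials.** Along a sequence of operations we keep a scale $\delta$, initially 1. Each hold, including a hold within a switch, multiplies $\delta$ by $\lambda$. A wait multiplies it by the factor $\theta$ above.

A *variable* is a pair $v=(j,c)$ with $c\in\mathcal A_j$. It is *current* if $c=a_j$. Its *weight* is $y_v=f_j(c)/\delta\in[0,1/\delta]$, where $f_j(c)$ is the frequency of action $c$. Weights never decrease, and a weight changes only while its variable is current. A switch of agent $i$ from $a_i$ to $b$ *abandons* $(i,a_i)$ and *adopts* $(i,b)$.

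For indeterminates $z$ and $Y=(Y_v)$, put

$$p_a(z,Y)=P\Big(\big(a_j+z\textstyle\sum_{c\ne a_j}Y_{jc}(c-a_j)\big)_{j=1}^N\Big).$$

This polynomial has degree at most one in each $Y_v$, and it contains no variable that is current at $a$. At a given state, let $\phi(z)=a+(z/\delta)(f-a)$, and define

$$p(z)=p_a(z,y)=P(\phi(z)),\qquad g_{ib}(z)=P(b,\phi_{-i}(z))-P(a_i,\phi_{-i}(z))\quad(b\in C_i).$$

We call the $g_{ib}$ *gain polynomials*. Holds and waits leave $p$ and the gain polynomials unchanged. Agent $i$ is discontent exactly when $g_{ib}(\delta)>0$ for some $b$. Multilinearity gives

$$\frac{\partial p_a}{\partial Y_{ib}}(z,y)=z\,g_{ib}(z)\qquad(b\in C_i,\ b\ne a_i).\tag{5}$$

A switch of agent $i$ to $b$ that begins at scale $\delta'$ adds $(1-z/\delta')(b-a_i)$ to $\phi_i(z)$. Its effect on $p$ is therefore

$$p(z)\ \longmapsto\ p(z)+(1-z/\delta')\,g_{ib}(z).\tag{6}$$

Consider all polynomials $p_{a'}|_{Y_V=0}-p_a$, where $a,a'\in C$ and $V$ is any set of variables. Let $\mathcal F$ be the smallest family of polynomials in $Y$ that contains their coefficients with respect to $z$ and is closed under $H\mapsto H|_{Y_v=0}$ and $H\mapsto\partial H/\partial Y_v$. This family is finite. Put $\kappa=1/(10NK)$.

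**Step 3: an infinite path.** Starting from the bad state of Step 1, we construct bad states $x^0,x^1,\dots$. Let $a^n$, $\delta_n$ and $p^n$ be the profile, scale and polynomial $p$ of $x^n$. Stage $n$ leads from $x^n$ to $x^{n+1}$. Signs and ranks at this stage refer to the scale $\delta_n$. There are two kinds of stages.

*Switching stage.* Suppose some gain polynomial is $\succ0$. Let $g^n$ be the $\succ$-largest gain polynomial over all agents, let $i$ be an agent to which it belongs, and put $v=(i,a_i^n)$. Apply $h\in\mathbb N$ holds, reaching the scale $\delta'=\lambda^h\delta_n$. Choose $h$ large enough that the following hold at the resulting state.

- (S1) The values $g_{ib}(\delta')$, $b\in C_i$, are ordered as the polynomials are ordered by $\succ$.
- (S2) We have $y_v\ge10/\delta_n$. In particular, $y_v$ is positive and at least ten times its value at $x^n$.
- (S3) Let $H\in\mathcal F$ contain no current variable other than $v$, and write $H=H^0+Y_vH^1$ with $H^0,H^1$ free of $Y_v$. Then one of $|H^0(y)|$ and $|y_vH^1(y)|$ is at most $\kappa$ times the other.

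Property (S1) holds for large $h$ by Lemma 5(a). Property (S2) holds for large $h$ because $\lambda^{-h}-1\le y_v\delta_n\le\lambda^{-h}$.

In (S3), the values $H^0(y)$ and $H^1(y)$ do not depend on $h$. If $H^0(y)=O(H^1(y)/\delta_n)$, then $|H^0(y)|\le\kappa|y_vH^1(y)|$ for all large $h$. Otherwise $|y_vH^1(y)|\le\kappa|H^0(y)|$ for every $h\in\mathbb N$. Since $\mathcal F$ is finite, a suitable $h$ exists.

By (S1), agent $i$ is now discontent, and each of its maximizers has gain polynomial $g^n$. Let $x^{n+1}$ be a bad state obtained by a switch of this agent. The ratios $\delta'/\delta_n$ and $\delta_{n+1}/\delta_n$ are positive reals. By (6) and Lemma 5(a),

$$p^{n+1}-p^n\succ0,\qquad\operatorname{rank}(p^{n+1}-p^n)=\operatorname{rank}g^n,\tag{7}$$

and the scales $\delta_n$ and $\delta_{n+1}$ give the same signs and ranks.

*Waiting stage.* Suppose all gain polynomials are $\preceq0$. By Lemma 5(a), no agent is discontent after a suitable finite number of holds. Apply these holds and then a wait to obtain $x^{n+1}$.

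There are infinitely many switching stages. Otherwise the gain polynomials would eventually be fixed, and one of them would alternate infinitely often between positive and nonpositive values along decreasing scales. This is impossible for a polynomial over a real closed field.

Call a variable *active* if it is abandoned infinitely often, and *passive* otherwise. Choose $n_0$ such that, from stage $n_0$ on, no passive variable is abandoned or adopted, and every profile that occurs does so infinitely often. From then on, a passive variable is either always current, or never current and of constant weight. We consider only indices $n$ large enough that every active variable has been abandoned at some stage in $[n_0,n)$.

**Step 4: one term dominates.** Let $H\in\mathcal F$ contain no variable that is current at $x^n$. Substituting the constant passive weights, write

$$H(y)=\sum_mH_my^m,\qquad y^m=\prod_{v\in m}y_v,$$

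where $m$ ranges over sets of active variables. The coefficients $H_m$ do not depend on $n$. Let $\Sigma(H)$ and $M(H)$ be the sum and the maximum of the absolute values of these terms at $x^n$. We claim that, if $H$ contains at most $k\le NK$ active variables, then

$$\Sigma(H)\le(1+5k\kappa)M(H)\le\tfrac32M(H).\tag{8}$$

We use induction on $k$. The claim is clear if $H$ contains no active variable. Otherwise let $v$ be the active variable of $H$ that was abandoned most recently. At that switch, all other variables of $H$ were non-current, and no weight occurring in $H$ has changed since. So the conclusion of (S3) still holds for $H$.

We can therefore name the two parts $H^0$ and $Y_vH^1$ as $A$ and $B$, in an order such that $|A(y)|\le\kappa|B(y)|$. By induction, both satisfy (8) with $k-1$ in place of $k$. In particular, $|A(y)|\ge M(A)/2\ge\Sigma(A)/3$. Hence

$$\Sigma(A)\le3|A(y)|\le3\kappa|B(y)|\le5\kappa M(B).$$

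Since $\Sigma(H)=\Sigma(A)+\Sigma(B)$ and $M(B)\le M(H)$, this proves (8).

We record three consequences.

- (D1) If $H(y)=0$, then every term vanishes.
- (D2) If $H(y)\ne0$, there is a unique term of largest absolute value, called the *dominant* term. Any sum of distinct terms that includes it equals the dominant term times a factor in $[1/2,3/2]$.
- (D3) Any sum of distinct terms has absolute value at most $3|H(y)|$.

For an active variable $v$, the quantity $y_v\,\partial H/\partial Y_v$ is the sum of the terms with $v\in m$, so these statements apply to it.

**Step 5: the potential lies below a reference.** For each profile $a$ that occurs infinitely often, let $r_a(z)$ be obtained from $p_a(z,Y)$ by setting the active variables to zero and substituting the passive weights. These finitely many polynomials do not depend on $n$. By Lemma 5(c), one of them, say $r=r_{a^*}$, is $\succ$-largest at every sufficiently late stage. Put

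$$D^n=r-p^n.$$

Step 4 applies to the coefficients of $D^n$ and of $p^n-r_{a^n}$. We claim that $D^n\succ0$ for all large $n$.

First suppose that $E^n:=-D^n\succ0$ at a late stage. Put $E'=p^n-r_{a^n}$. Then $E'\succeq E^n\succ0$, so $\operatorname{rank}E'\ge\operatorname{rank}E^n$. No coefficient of $E'$ has a nonzero term with $m=\emptyset$. With $e=\operatorname{ord}E'$, the dominant term of $E'_e$ is therefore positive and contains an active variable $v=(i,b)$.

By (5), applying $Y_v\,\partial/\partial Y_v$ to $E'$ and evaluating at $y$ gives $Q(z)=y_vz\,g_{ib}(z)$. By (D2) and (D3),

$$Q_e\ge E'_e/3,\qquad |Q_l|\le3|E'_l|\quad\text{for all }l.$$

So $Q$ has the sign and rank of $E'$. Since $y_v\delta_n\le1$, we obtain

$$g_{ib}\succ0,\qquad|g_{ib}|_{\delta_n}\ge|Q|_{\delta_n},\qquad\operatorname{ord}g_{ib}=e-1.$$

Stage $n$ is thus a switching stage, and $\operatorname{rank}g^n\ge\operatorname{rank}g_{ib}>\operatorname{rank}E^n$. By (7) and Lemma 5(b), we have $E^{n+1}\succ0$ and $\operatorname{rank}E^{n+1}>\operatorname{rank}E^n$. Repeating the argument, all later stages are switching stages, and the ranks of the $E^k$ increase strictly. All these ranks can be computed at the scale $\delta_n$.

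However, each ratio $\delta_k/\delta_n$ is then real, and the frequencies of $x^k$ are real affine functions of the frequencies $f$ of $x^n$. The coefficients of $E^k(\theta\delta_n)$, as a polynomial in $\theta$, therefore lie in one finite-dimensional real subspace of $\mathbb R^*$. It is spanned by the coefficients of $r(\theta\delta_n)$ and the products $P(c)\prod_{j\in G}f_j(c_j)$, where $c\in\mathcal A$ and $G$ is a set of agents. Degrees are at most $N$, so Lemma 5(d) allows only finitely many ranks. This is a contradiction.

Next suppose that $D^n=0$. By (D1) and (5), we have $g_{ib}=0$ for every active non-current variable $(i,b)$, since its weight is positive. Waiting stages preserve the gain polynomials. The next switching stage adopts an active variable with nonzero gain polynomial, which is again a contradiction. The claim follows.

**Step 6: a monotone coefficient.** Let $e_n$ be the order of $D^n$ at scale $\delta_n$, and let $d=\liminf_n e_n$. Discard finitely many stages so that $D^n\succ0$ and $e_n\ge d$ always hold. Fix $n$ with $e_n=d$, and put $\alpha=D^n_d>0$. We show that, for all $k\ge n$,

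$$|D^k|_{\delta_k}=O(\alpha\delta_k^d),\quad\text{and}\quad\mu_k:=\operatorname{st}(D^k_d/\alpha)\ \text{is nonincreasing in }k.\tag{9}$$

The bound ensures that $\mu_k$ is defined. It holds for $k=n$. Assume that it holds for $k$.

If stage $k$ is a waiting stage, then $D^{k+1}=D^k$, so $\mu_{k+1}=\mu_k$. Put $e=e_{k+1}\ge d$. The quantity $|D^{k+1}|_{\delta_{k+1}}$ has the magnitude of $|D^k_e|\delta_{k+1}^e$, and

$$|D^k_e|\delta_{k+1}^e\le(\delta_{k+1}/\delta_k)^d\,|D^k|_{\delta_k}=O(\alpha\delta_{k+1}^d).$$

If stage $k$ is a switching stage, then $0\prec D^{k+1}\prec D^k$ by (7). Lemma 5(b) gives the bound for $k+1$. For $l\in\{k,k+1\}$, let $\psi_l(\theta)$ be the real polynomial obtained by taking standard parts of the coefficients of $D^l(\theta\delta_k)/(\alpha\delta_k^d)$. Neither polynomial has a term of degree below $d$, and the coefficient of $\theta^d$ in $\psi_l$ is $\mu_l$. By Lemma 5(a), $\psi_{k+1}(\theta)\le\psi_k(\theta)$ for all small $\theta>0$. Hence $\mu_{k+1}\le\mu_k$.

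This proves (9). Note that $\mu_n=1$, and that $\mu_k=0$ whenever $e_k>d$.

**Step 7: contradiction.** Among any infinite set of indices with $e_n=d$, infinitely many share both the profile $a^n$ and the set $m$ of the dominant term of $D^n_d$. For two such indices $n<k$, property (D2) and the monotonicity of the weights give

$$\frac{D^k_d}{D^n_d}\ \ge\ \frac13\cdot\frac{y^m\text{ at }x^k}{y^m\text{ at }x^n}\ \ge\ \frac13.\tag{10}$$

Suppose $e_l>d$ for infinitely many $l$. Choose $n<l<k$, with $n,k$ as in (10) and $e_l>d$. Then (9) gives $\mu_k\le\mu_l=0$, while (10) gives $\mu_k\ge1/3$.

Otherwise $e_n=d$ for all large $n$. In this case apply (10) among the indices with $a^n=a^*$. At these indices $D^n=r_{a^*}-p^n$ has no nonzero term with $m=\emptyset$, so the dominant set $m$ contains an active variable. Choose $k$ so large that this variable is abandoned between $x^n$ and $x^k$. By (S2), its weight grows at least tenfold. Then (10) gives $\mu_k\ge10/3$, while (9) gives $\mu_k\le1$.

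Both cases are impossible, which proves Lemma 3. ∎
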